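\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\fM}{\mathfrak M}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{\bf The Price of Many Pseudo-Labels:\\ Minimax Limits of Prediction-Powered Regression}
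\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Su, Zhou and Huang showed that calibrated pseudo-labels can beat the supervised minimax rate in nonparametric regression. We determine how far this gain can be pushed when the covariates and $k$ pseudo-labels have a joint density bounded above and below. Over H\"older classes, we find the minimax rate up to logarithmic factors for every $k$, all smoothness orders, and all sample sizes. The rate contains two new terms. One comes from the collision threshold of a bipartite block model, and the other from a calibration function that encodes a hidden majority vote. Pseudo-labels can help whenever the calibration function is smoother than the target. With $n$ labels, however, they help only after the total sample size passes $n^{\kappa_0}$, where $\kappa_0$ is explicit and grows linearly in $k$. The matching estimator uses the unlabeled sample to learn which functions of the covariates the pseudo-labels can produce. For large $k$, no bounded calibration fitted on the labeled sample alone improves the supervised rate, even when followed by exact regression on the covariates.
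\end{abstract}

\section{Introduction}

Accurate responses are often expensive, whereas predictions of them are cheap, and one dataset can now be scored by many models. Each model adds a pseudo-label. It also adds a dimension to the relationship that must be learned from the few true responses. This paper determines what that dimension costs.

Let $X\in[0,1]^d$ be a covariate, $Y$ a real response, and $\widetilde Y\in[0,1]^k$ a vector of pseudo-labels. Put $Z=(X,\widetilde Y)$ and $D=d+k$. We observe a labeled sample $\cL$ of $n$ independent copies of $(Z,Y)$ and an independent sample $\cU$ of $N_u$ independent copies of $Z$. Write $N=n+N_u$. The target $f^*$ and the calibration function $\mu^*$ are
\[
f^*(x)=\E(Y\mid X=x),\qquad \mu^*(z)=\E(Y\mid Z=z).
\]
They satisfy $f^*=\cT\mu^*$, where $(\cT g)(x)=\E\{g(Z)\mid X=x\}$. We assume that $f^*$ is H\"older of order $\alpha$ and $\mu^*$ is H\"older of order $\beta$.

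One line of related work is prediction-powered inference, which corrects model predictions with a few true responses \citep{ppi} and can combine several models \citep{multi}. Its usual targets are finite-dimensional. Minimax results are also available for regression with a black box that remains accessible at deployment \citep{zhou} and for policy learning with a surrogate outcome \citep{huang}.

A second line estimates the whole of $f^*$ in two steps: fit $\widehat\mu$ on $\cL$, then regress its predictions on $X$. \citet{xia} give oracle inequalities for this procedure. \citet{su}, the work closest to ours, introduce the H\"older model above with $k=1$ and a weighted two-step estimator called wPPRC. With the law of $Z$ unrestricted, they prove that the minimax rate is, up to logarithmic factors,
\begin{equation}\label{eq:su}
n^{-2\alpha/(2\alpha+d)}\wedge\bigl\{n^{-2\beta/(2\beta+D)}+N^{-2\alpha/(2\alpha+d)}\bigr\}.
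\end{equation}
This expression beats the supervised rate only if $\beta>\alpha D/d$. When that condition holds, any polynomial growth $N\asymp n^\kappa$ with $\kappa>1$ gives a gain.

Since \eqref{eq:su} is sharp, an improvement must restrict the model. \citet{su} obtain one by taking $\mu^*$ partially linear. We leave $\mu^*$ nonparametric and ask only that $Z$ have a density bounded above and below. We show that the minimax rate is then
\begin{equation}\label{eq:rate}
\rho(n,N)=\rho_0\wedge(\rho_1+\rho_2+\rho_3+\rho_4),
\end{equation}
where
\begin{gather*}
\rho_0=n^{-2\alpha/(2\alpha+d)},\qquad
\rho_1=n^{-2\beta/(2\beta+d)},\qquad
\rho_2=N^{-2\alpha/(2\alpha+d)},\\
\rho_3=N^{-4/(d/\alpha+D/\beta)},\qquad
\rho_4=n^{-1/2}\,N^{-(2\beta-d)_+/(2D)}.
\end{gather*}
The first three are classical regression rates in dimension $d$. The number of pseudo-labels enters only through $\rho_3$ and $\rho_4$. To our knowledge, neither term has appeared in this literature. Our results answer three questions.

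\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textit{How far can \eqref{eq:su} be improved?}
Every estimator has worst-case risk at least $c\rho(n,N)$, even when the density is arbitrarily close to uniform (Theorem~\ref{thm:lower}). An estimator based on eigendecompositions and linear least squares attains this bound up to logarithmic factors (Theorem~\ref{thm:upper}).

\item \textit{How many pseudo-labeled observations are needed?}
The smoothness requirement falls to $\beta>\alpha$ for every $k$, but polynomial growth of $N$ no longer suffices. We find the exponent $\kappa_0$ at which the gain begins and the exponent $\kappa_1$ at which it is complete (Corollary~\ref{cor:phase}). Both grow linearly in $k$.

\item \textit{Can two-step calibration deliver the gain?}
Not when $D/\beta\ge4+d/\alpha$. In that case, $\cT\widehat\mu$ is no better than supervised regression for any bounded $\widehat\mu$ computed from $\cL$ (Proposition~\ref{prop:twostep}).
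\end{enumerate}

Section~\ref{sec:est} constructs the estimator, and Section~\ref{sec:upper} bounds its risk. Section~\ref{sec:lower} contains the lower bounds and their consequences. Section~\ref{sec:conn} traces the ideas we borrow, and Section~\ref{sec:conc} lists open questions. All proofs are in the Supplementary Material (SM) at the end of the paper.

\smallskip
\noindent\textbf{Notation.}
The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed model parameters. We write $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$, and $a_+=a\vee0$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, and the Lebesgue $L^2$ norm of a function. The Frobenius norm is $\|\cdot\|_{\rm F}$, and $\preceq$ is the semidefinite order. The average over a sample $\mathcal S$ is $\Pn_{\mathcal S}$. Points of $[0,1]^D$ are written $z=(x,w)$. Our $n,d,\alpha,\beta$ are the $N_\ell,d_x,\beta_{\rm out},\beta_{\rm in}$ of \citet{su}.

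\section{Prediction-Powered Estimation via Learned Subspaces}\label{sec:est}

When the density is bounded, $\cT$ shrinks most directions: at each resolution, only a few of its singular values are large. We estimate the corresponding directions from $\cU$. Coarse components of $\mu^*$ are calibrated and projected onto these directions. Fine components are never estimated. Their effect on $f^*$ is fitted directly by regressing $Y$ on the learned directions.

\subsection{Working Spaces}

Suppose $\beta>\alpha$ and $N_u\ge4n$. Fix an accuracy $\eps\in(0,1)$ and put $t=\log N$.

\begin{definition}[Piecewise polynomial bases]
Let $\psi=(\psi_1,\dots,\psi_Q)^\top$ be an orthonormal basis of the piecewise polynomials of degree less than $\alpha$ on the dyadic cubes of $[0,1]^d$ with side $2^{-\lceil\log_2\eps^{-1/\alpha}\rceil}$. For $0\le j\le j_*:=\lceil\log_2\eps^{-1/\beta}\rceil$, let $\cV_j$ consist of the piecewise polynomials of degree less than $\beta$ on the dyadic cubes of $[0,1]^D$ with side $2^{-j}$. Let $\phi_j$ be a vector of length $L_j$ listing an orthonormal basis of $\cV_j$. Orthonormality refers to Lebesgue measure, and each basis is formed by rescaling a fixed polynomial basis to each cube.
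\end{definition}

Thus $Q\asymp\eps^{-d/\alpha}$ and $L_j\asymp2^{jD}$. Let $\mathsf P_j$ be the orthogonal projection onto $\cV_j$, and set $\Delta_j=\mathsf P_j-\mathsf P_{j-1}$ with $\mathsf P_{-1}=0$. Let $j_0$ be the largest $j\le j_*$ such that $2^{jD}\le N/t^2$.

Split $\cU$ into folds $\cU_1,\dots,\cU_4$ of size $\lfloor N_u/4\rfloor$, and $\cL$ into folds $\cL_1,\cL_2$ of size $\lfloor n/2\rfloor$. For a function $g$ of $z$, define the vectors
\[
Tg=\E\{\psi(X)g(Z)\},\qquad \widehat T_sg=\Pn_{\cU_s}\{\psi(X)g(Z)\}.
\]
The restrictions of $T$ and $\widehat T_s$ to $\cV_j$ have the $Q\times L_j$ matrices $T_j=\E(\psi\phi_j^\top)$ and $\widehat T_{s,j}=\Pn_{\cU_s}(\psi\phi_j^\top)$.

\subsection{Three-Step Construction}

Set $\eta_j=C_0t^2\eps^22^{2j\beta}$, where $C_0$ is a sufficiently large constant. Inverses of singular matrices are Moore--Penrose inverses.

\begin{itemize}[leftmargin=1.5em]
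\item \textbf{Step 1: Subspace learning.}
For $j\le j_*$, form
\[
\widehat K_j=\tfrac12\bigl(\widehat T_{1,j}\widehat T_{2,j}^\top+\widehat T_{2,j}\widehat T_{1,j}^\top\bigr).
\]
Let $\cE_j\subset\mathbb R^Q$ be spanned by the eigenvectors with eigenvalues above $2\eta_j$, and let $\Pi_j$ be the orthogonal projection onto $\cE_j$.

\item \textbf{Step 2: Coarse calibration.}
With $\widehat G=\Pn_{\cL_1\cup\,\cU_4}(\phi_{j_0}\phi_{j_0}^\top)$, compute
\[
\widehat\mu=\phi_{j_0}^\top\widehat G^{-1}\Pn_{\cL_1}(\phi_{j_0}Y),
\qquad
\widehat u=\sum_{j=0}^{j_0}\Pi_j\widehat T_3\Delta_j\widehat\mu .
\]

\item \textbf{Step 3: Regression on $X$.}
With $\widehat H=\Pn_{\cU_3}(\psi\psi^\top)$, define the linear space
\[
\widehat{\mathcal F}=\bigl\{\psi^\top\widehat H^{-1}v:\ v\in\operatorname{span}(\widehat u)+\cE_{j_0}+\dots+\cE_{j_*}\bigr\}.
\]
Regress $Y$ on $\widehat{\mathcal F}$ by least squares using $\cL_2$. The estimator $\widehat f$ is this fit clipped to $[-B,B]$, where $B$ is the H\"older radius below.
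\end{itemize}

Step 1 multiplies estimates from two independent folds, so no observation is paired with itself. This allows it to work at resolutions where almost every cube is empty. Step 2 takes its Gram matrix from the pooled design, so $\widehat\mu$ may have far more than $n$ coefficients.

\section{Risk Bound for the Estimator}\label{sec:upper}

We use the H\"older norm and the first two assumptions of \citet{su}, with a common radius for simplicity.

\begin{definition}[H\"older norm]
For $\gamma>0$ and $m=\lceil\gamma\rceil-1$, let
\[
\|g\|_{C^\gamma}=\sum_{|\nu|\le m}\|\partial^\nu g\|_\infty+\sum_{|\nu|=m}\sup_{z\ne z'}\frac{|\partial^\nu g(z)-\partial^\nu g(z')|}{\|z-z'\|^{\gamma-m}} .
\]
\end{definition}

\begin{assumption}[Smoothness]\label{a1}
$\|\mu^*\|_{C^\beta}\le B$ and $\|f^*\|_{C^\alpha}\le B$.
\end{assumption}

\begin{assumption}[Sub-Gaussian noise]
$\E[e^{s\{Y-\mu^*(Z)\}}\mid Z]\le e^{\sigma^2s^2/2}$ for all real $s$.
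\end{assumption}

\begin{assumption}[Bounded density]\label{a3}
$Z$ has a density $p$ on $[0,1]^D$ with $A^{-1}\le p\le A$.
\end{assumption}

Fix $d,k\ge1$, $\alpha,\beta,B,\sigma>0$, and $A>1$. Let $\cP_A$ be the class of laws satisfying Assumptions~\ref{a1}--\ref{a3}. The density is unknown and need not be continuous. Assumption~\ref{a3} describes generators that are randomized or use inputs other than $X$. It excludes pseudo-labels that are functions of $X$ alone.

The first result shows that the learned subspaces are small, yet nearly contain the image of every component of $\mu^*$.

\begin{proposition}[Learned subspaces]\label{prop:sub}
Suppose $\eps^2=\rho_1+\rho_2+\rho_3+\rho_4<\rho_0/5$ and $N$ is sufficiently large. For each $P\in\cP_A$, with probability at least $1-1/N$, all $j\le j_*$ and $g\in\cV_j$ satisfy
\[
\dim\cE_j\lesssim t^{-2}\eps^{-2}2^{j(d-2\beta)},
\qquad
\|(I-\Pi_j)Tg\|\lesssim t\eps\,2^{j\beta}\|g\| .
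\]
\end{proposition}

The condition on $\eps$ forces $\beta>\alpha$ and $N>5n$, so the construction is well defined. The component $\Delta_j\mu^*$ has norm $O(2^{-j\beta})$, and hence each level contributes an approximation error $O(t\eps)$. The dimension bound grows with $j$ at a rate that does not involve $k$.

\begin{theorem}[Upper bound]\label{thm:upper}
For all $N\ge n\ge1$, there is an estimator $\widehat f$ such that
\[
\sup_{P\in\cP_A}\E_P\|\widehat f-f^*\|^2_{L^2(P_X)}\le C\rho(n,N)\log^4(2n).
\]
\end{theorem}

The estimator first discards unlabeled observations in excess of a fixed power of $n$. It then follows Section~\ref{sec:est} with $\eps^2=\rho_1+\dots+\rho_4$ if this sum is below $\rho_0/5$, and uses supervised least squares otherwise.

\section{Minimax Bounds and Comparisons}\label{sec:lower}

Define
\[
\fM(n,N)=\inf_{\widehat f}\sup_{P\in\cP_A}\E_P\|\widehat f-f^*\|^2_{L^2(P_X)},
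\]
where $\widehat f$ may be any function of $(\cL,\cU)$. Our main result is that every term in \eqref{eq:rate} is unavoidable.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
For all $N\ge n\ge1$,
\[
\fM(n,N)\ge c\,\rho(n,N).
\]
The bound also holds on the subclass in which $X$ is uniform.
\end{theorem}

The two new terms come from a common construction. Divide the covariate space into blocks of side $h$. Each block contains $R$ smaller cubes, called rows, and lies below $h^{-k}$ cubes of $[0,1]^D$, called cells. The calibration function has a bump of height $h^\beta$ and sign $\theta_m$ on cell $m$. The density has a perturbation of sign $\xi_{im}$ where row $i$ meets cell $m$. On row $i$, the target is then proportional to $h^\beta$ times the average of $\theta_m\xi_{im}$ over $m$. We hide a sign $\tau_i$ in this average in two ways.

For $\rho_3$, we take $\xi_{im}=\tau_i\theta_m$. The unlabeled data then form a bipartite block model. An unlabeled observation in row $i$ says nothing about $\tau_i$ unless another observation falls in the same cell. At target amplitude $\eps$ there are about $\eps^{-d/\alpha}$ rows and $\eps^{-D/\beta}$ cells. Such collisions are therefore rare until $N^2$ reaches $\eps^{-d/\alpha-D/\beta}$.

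For $\rho_4$, we take the $\xi_{im}$ independent and let $\theta_m$ be the majority vote of the signs $\tau_i\xi_{im}$. The unlabeled data are now independent of $\tau$, however many collisions occur. Each voter has correlation of order $R^{-1/2}$ with the majority, so the target has amplitude $h^\beta R^{-1/2}$. When $h\asymp N^{-1/D}$, a typical cell reveals only a few votes, and each $\tau_i$ must in effect be learned from the $nh^d/R$ labels in its row. Balancing $h^{2\beta}/R$ against $R/(nh^d)$ gives $\rho_4$.

\subsection{Comparisons Across Observation Structures}

The most informative of the four baselines in \citet{su}, called Aug, observes $\cL$ and the covariates in $\cU$. Let $\fM_{\rm Aug}$ be its minimax risk on $\cP_A$. Uniform covariates carry no information, so Theorem~\ref{thm:lower} with $N=n$ gives $\fM_{\rm Aug}\gtrsim\rho_0$. The other three baselines inherit this bound. If $\beta\le\alpha$, then $\rho=\rho_0$, and pseudo-labels never improve the exponent. For $\beta>\alpha$, define
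\begin{align*}
\kappa_0&=\max\left\{1,\ \frac{d/\alpha+D/\beta}{4+2d/\alpha},\ \frac{D(2\alpha-d)}{(2\beta-d)(2\alpha+d)}\right\},\\
\kappa_1&=\max\left\{\frac{2+d/\alpha}{2+d/\beta},\ \frac{d/\alpha+D/\beta}{4+2d/\beta},\ \frac{D}{2\beta+d}\right\}.
\end{align*}
The last entry of $\kappa_0$ is included only if $2\alpha>d$, and that of $\kappa_1$ only if $2\beta>d$.

\begin{corollary}[Sample-size thresholds]\label{cor:phase}
Let $\beta>\alpha$ and $N\asymp n^\kappa$ with fixed $\kappa>1$. As $n\to\infty$, $\fM(n,N)=n^{-r(\kappa)+o(1)}$, where
\[
r(\kappa)=\frac{2\alpha}{2\alpha+d}\vee\min\left\{\frac{2\beta}{2\beta+d},\ \frac{2\alpha\kappa}{2\alpha+d},\ \frac{4\kappa}{d/\alpha+D/\beta},\ \frac12+\frac{\kappa(2\beta-d)_+}{2D}\right\}.
\]
\begin{enumerate}[label=(\roman*)]
\item If $\kappa\le\kappa_0$, then $\fM(n,N)\gtrsim\rho_0$. If $\kappa>\kappa_0$, then $\fM(n,N)/\fM_{\rm Aug}\to0$ at a polynomial rate.
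\item The exponent $r(\kappa)$ equals its largest value $2\beta/(2\beta+d)$ if and only if $\kappa\ge\kappa_1$.
\end{enumerate}
\end{corollary}

Thus, for any fixed $\kappa$ and sufficiently large $k$, a pseudo-labeled sample of size $n^\kappa$ leaves the supervised rate unchanged, while a sample of larger polynomial size improves it. Table~\ref{tab} gives an example in which both new terms are active. In this example, \eqref{eq:su} equals $n^{-1/2}$ for every $\kappa$.

\begin{table}[htbp]
\centering
\caption{Minimax exponents for $d=1$, $k=9$, $\alpha=1/2$, and $\beta=1$.}\label{tab}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Range of $\kappa$ & Exponent $r(\kappa)$ & Active term\\
\midrule
$1<\kappa\le3/2$ & $1/2$ & $\rho_0$ (no gain)\\
$3/2\le\kappa\le30/17$ & $\kappa/3$ & $\rho_3$ (collisions)\\
$30/17\le\kappa\le10/3$ & $1/2+\kappa/20$ & $\rho_4$ (hidden majority)\\
$\kappa\ge10/3$ & $2/3$ & $\rho_1$ (full gain)\\
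\bottomrule
\end{tabular}
\end{table}

\begin{remark}[One pseudo-label]
A delay can occur even for $k=1$. For example, $d=1$, $\alpha=1/10$, and $\beta=1/8$ give $\kappa_0=13/12$. If instead $k=1$, $\beta>\alpha$, and $\beta\ge1/4$, then $\rho_3+\rho_4\lesssim\rho_1+\rho_2$ (Section~\ref{sm:rest}). The rate then agrees with the bound of \citet{su} for partially linear calibration.
\end{remark}

\subsection{A Lower Bound for Two-Step Calibration}

In wPPRC, $\widehat\mu$ is a clipped network fitted on $\cL$, and the second step with weight $\lambda$ estimates $\lambda f^*+(1-\lambda)\cT\widehat\mu$. The next result allows any method of fitting $\widehat\mu$ and grants exact knowledge of $\cT=\cT_P$ in the second step.

\begin{proposition}[Limit of two-step calibration]\label{prop:twostep}
Suppose $\beta>\alpha$ and $D/\beta\ge4+d/\alpha$, and fix $U<\infty$. For all sufficiently large $n$, every $\widehat\mu$ computed from $\cL$ alone with $\|\widehat\mu\|_\infty\le U$ satisfies
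\[
\sup_{P\in\cP_A}\E_P\|\cT_P\widehat\mu-f^*\|^2_{L^2(P_X)}\ge c\rho_0 .
\]
\end{proposition}

The population target of the second step therefore has worst-case squared error at least $c(1-\lambda)^2\rho_0$. For the weights $\lambda=O(n/N_u)$ with which wPPRC beats supervised regression in \citet{su}, this is the supervised rate. On the same class, Theorem~\ref{thm:upper} gives the polynomially smaller risk $\rho_1\log^4(2n)$ once $N\ge n^{\kappa_1}$.

\section{Connections With Existing Methods}\label{sec:conn}

\noindent\textbf{Surrogate Training and Partial Means.}
\citet{xia} bound the error of the two-step method through $\cT(\widehat\mu-\mu^*)$ and point out that this can be much smaller than $\widehat\mu-\mu^*$. The fact that averaging an undersmoothed fit over some coordinates removes their dimension from the variance goes back to partial means \citep{newey} and marginal integration \citep{linton}. Those results require smoothness that grows with the number of averaged coordinates. This effect explains $\rho_1$. The terms $\rho_3$ and $\rho_4$ describe what happens when there are too many coordinates for it to apply.

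\smallskip
\noindent\textbf{Spectral Features.}
Regression on eigenfunctions learned from unlabeled data is an established method \citep{ji}. \citet{kakade} use canonical correlations between two views and measure complexity by the sum of their squares. Our trace bound \eqref{eq:trace} plays the same role. Here the size of that sum follows from Assumption~\ref{a3}, and the cost of learning the features is part of the minimax rate.

\smallskip
\noindent\textbf{Bipartite Block Models.}
\citet{feldman} and \citet{florescu} show that the smaller side of an unbalanced bipartite model becomes recoverable when the number of edges is about the geometric mean of the two side sizes. Spectral methods reach this scale by deleting the diagonal of a Gram matrix \citep{florescu,cai}. Splitting the observations is a related device \citep{bordenave}. Step 1 and the prior for $\rho_3$ adapt these ideas.

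\smallskip
\noindent\textbf{Mixture Lower Bounds.}
Perturbing a density and a regression function with shared random signs is a technique of \citet{robins}, used for conditional treatment effects by \citet{kennedy}. Our majority prior couples one sign of the regression function to many signs of the density. The resulting problem resembles learning a linear predictor from a few attributes of each example \citep{cesa}.

\section{Conclusion}\label{sec:conc}

Under a bounded density, the number of pseudo-labels does not affect the best rate attainable from $n$ labels. It determines how many unlabeled observations are needed to reach that rate, and how many are needed to gain anything at all. When there are many pseudo-labels, averaging a bounded calibration fit over the unlabeled sample does not achieve the gain.

Several questions remain. (1) Our upper and lower bounds differ by a factor $\log^4(2n)$. (2) The estimator is tuned with the model parameters, and we have not studied adaptation. (3) The hard densities oscillate rapidly, so smoothness of $p$ may lower $\kappa_0$ and $\kappa_1$. (4) The upper bound uses $p\ge A^{-1}$, and we do not know whether \eqref{eq:rate} persists without this condition.

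\appendix
\renewcommand{\thesection}{S\arabic{section}}
\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Standard Tools}

\noindent\textbf{(F1) Approximation.}
By Taylor's theorem, a function with $\|g\|_{C^\gamma}\le B$ is within $Ch^\gamma$, uniformly, of a piecewise polynomial of degree less than $\gamma$ on cubes of side $h$.

\smallskip
\noindent\textbf{(F2) Bumps.}
Fix a smooth function with compact support in the open unit cube. A linear combination of its rescaled copies on disjoint cubes of side $h\le1$, with coefficients bounded by $a$, has $C^\gamma$ norm at most $Cah^{-\gamma}$.

\smallskip
\noindent\textbf{(F3) Matrix Bernstein inequality} \citep[Theorem~1.6]{tropp}.
Let $\Xi$ be a random $d_1\times d_2$ matrix with $\|\Xi\|\le\Lambda$ and $\|\E\Xi\Xi^\top\|\vee\|\E\Xi^\top\Xi\|\le V$. The mean $\overline\Xi$ of $M$ independent copies satisfies
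\[
\Pr(\|\overline\Xi-\E\Xi\|\ge s)\le(d_1+d_2)\exp\{-Ms^2/(2V+4\Lambda s/3)\}.
\]
In particular, if $M\asymp N$ and $d_1,d_2\lesssim N^2$, then with probability at least $1-N^{-5}$,
\[
\|\overline\Xi-\E\Xi\|\lesssim\sqrt{Vt/N}+\Lambda t/N .
\]

\noindent\textbf{(F4) Linear least squares} \citep[Theorem~11.3]{gyorfi}.
Suppose $|f^*|\le B$ and $\operatorname{Var}(Y\mid X)\le\sigma^2+B^2$, as holds on $\cP_A$. Let $\widehat f$ be the least-squares fit from $M$ observations over a fixed linear space $\mathcal F$, clipped to $[-B,B]$. Then
\[
\E\|\widehat f-f^*\|^2_{L^2(P_X)}\le C\,\frac{(1+\log M)\dim\mathcal F}{M}+8\inf_{f\in\mathcal F}\|f-f^*\|^2_{L^2(P_X)} .
\]

\section{Proofs for Section~\ref{sec:upper}}

The inequalities $\eps^2\ge\rho_1,\dots,\eps^2\ge\rho_4$ are, respectively,
\begin{equation}\label{eq:budget}
\eps^{-d/\beta}\le n\eps^2,\qquad
\eps^{-d/\alpha}\le N\eps^2,\qquad
\eps^{-d/\alpha-D/\beta}\le N^2,\qquad
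N^{-(2\beta-d)_+/D}\le n\eps^4 .
\end{equation}
Hence $Q\lesssim N\eps^2$, $QL_j\lesssim N^2$ for $j\le j_*$, and $j_*\lesssim t$. The choice of bases and Assumption~\ref{a3} give
\begin{equation}\label{eq:basis}
\|\psi(x)\|^2\lesssim Q,\quad \|\phi_j(z)\|^2\lesssim L_j,\quad
A^{-1}I\preceq\E\psi\psi^\top\preceq AI,\quad A^{-1}I\preceq\E\phi_j\phi_j^\top\preceq AI .
\end{equation}
By Bessel's inequality and Cauchy--Schwarz,
\[
\|Tg\|^2\le\int\Bigl\{\int g(x,w)p(x,w)\,dw\Bigr\}^2dx\le A^2\|g\|^2 .
\]
If $g$ is supported on one cube of side $2^{-j}$, the last bound improves to $A^22^{-jk}\|g\|^2$. Summing over the basis of $\cV_j$ yields
\begin{equation}\label{eq:trace}
\|T_j\|_{\rm F}^2\le A^22^{-jk}L_j\lesssim2^{jd}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:sub}}

Put $\nu_j=\sqrt{Q(Q+L_j)}/N$. We claim that
\begin{equation}\label{eq:nu}
\nu_j\lesssim1\wedge(\eps^22^{2j\beta}),\qquad 0\le j\le j_* .
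\end{equation}
Indeed, $Q/N\lesssim\eps^2$ and $\sqrt{QL_j}/N\lesssim1$. The sequence $2^{-2j\beta}\sqrt{Q2^{jD}}/N$ is monotone in $j$ and is $O(\eps^2)$ at both $j=0$ and $j=j_*$. This proves \eqref{eq:nu}.

Fix $j$. Write $\phi=\phi_j$, $L=L_j$, $\nu=\nu_j$, $\eta=\eta_j$, $K=T_jT_j^\top$, and $W_s=\widehat T_{s,j}-T_j$. Over all levels we apply (F3) $O(tN^2)$ times, so all the resulting bounds hold together with probability at least $1-1/N$.

\smallskip
\noindent\emph{A product bound.}
Each coordinate of $\psi$ and of $\phi$ vanishes unless $x$ lies in one particular dyadic cube $J$ of side $2^{-j}$. Group the coordinates by $J$. Then $T_j$ and $W_s$ are block diagonal, with $Q2^{-jd}$ rows in each block. Let $F$ be a deterministic $Q\times L$ matrix with the same block structure, with blocks $F_J$ and largest column norm $|F|_{\rm col}$.

Given $X=x\in J$, each dyadic cube of side $2^{-j}$ above $J$ has conditional probability at most $A^22^{-jk}$. On such a cube, $\|F\phi\|^2$ is at most $C2^{jD}$ times the sum of the squared norms of the columns belonging to that cube. Therefore
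\[
\E\{\|F\phi(Z)\|^2\mid X=x\}\lesssim2^{jd}\|F_J\|_{\rm F}^2\le Q\|F\|^2 .
\]
Take $\Xi=\psi(X)\{F\phi(Z)\}^\top$. The last display and \eqref{eq:basis} bound both $\|\E\Xi\Xi^\top\|$ and $\|\E\Xi^\top\Xi\|$ by $CQ\|F\|^2$. Since $\phi(z)$ has a bounded number of nonzero coordinates, $\|\Xi\|\lesssim\sqrt{QL}\,|F|_{\rm col}$. Thus (F3) gives
\begin{equation}\label{eq:prod}
\|W_sF^\top\|\lesssim\sqrt{tQ/N}\,\|F\|+t\nu\,|F|_{\rm col}.
\end{equation}

\noindent\emph{The quadratic term.}
Apply (F3) to $\psi\phi^\top$ with $V\asymp Q+L$, and to each of its columns with $V\asymp Q$. In both cases $\Lambda\asymp\sqrt{QL}$. This gives
\[
\|W_2\|\lesssim\sqrt{t(Q+L)/N}+t\nu,\qquad |W_2|_{\rm col}\lesssim\sqrt{tQ/N}+t\nu\lesssim t .
\]
Conditioning on $\cU_2$ and using \eqref{eq:prod} with $s=1$ and $F=W_2$, we get $\|W_1W_2^\top\|\lesssim t^2\nu$.

\smallskip
\noindent\emph{The linear terms.}
Now take $F=(K+\eta I)^{-1/2}T_j$, which is block diagonal and has $\|F\|\le1$. By \eqref{eq:prod}, $\|W_sF^\top\|^2\lesssim tQ/N+t^2\nu^2\lesssim t^2\nu$ for $s=1,2$. None of these constants depends on $C_0$. By \eqref{eq:nu}, we may choose $C_0$ so that
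\[
\|W_1W_2^\top\|\le\eta/2,\qquad \|W_sF^\top\|^2\le\eta/16 .
\]
For a unit vector $v$, it follows that
\[
|v^\top W_sT_j^\top v|=|v^\top W_sF^\top(K+\eta I)^{1/2}v|\le\tfrac14\sqrt{\eta(v^\top Kv+\eta)}\le\tfrac14(v^\top Kv+\eta).
\]
Since $v^\top(\widehat K_j-K)v=v^\top(W_1T_j^\top+W_2T_j^\top+W_1W_2^\top)v$, we obtain
\[
\tfrac12K-\eta I\preceq\widehat K_j\preceq\tfrac32K+\eta I .
\]

\noindent\emph{Conclusion.}
Every unit $v\in\cE_j$ has $v^\top\widehat K_jv>2\eta$, and hence $v^\top Kv>2\eta/3$. Summing over an orthonormal basis of $\cE_j$ and using \eqref{eq:trace} gives $\dim\cE_j\lesssim2^{jd}/\eta$. Every unit $v\perp\cE_j$ has $v^\top\widehat K_jv\le2\eta$, and hence $v^\top Kv\le6\eta$. Thus $\|(I-\Pi_j)T_j\|^2\le6\eta$. Substituting the value of $\eta$ proves both claims. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\noindent\emph{Reductions.}
For bounded $n$, the zero estimator suffices, so let $n$ be large. There is an integer $\bar\kappa$ such that $\rho_2+\rho_3+\rho_4\le3\rho_1$ whenever $N\ge n^{\bar\kappa}$. Discarding observations, we may assume $N\le n^{\bar\kappa}$, so that $t\asymp\log n$. By (F1) and (F4), supervised least squares on piecewise polynomials has risk $O(\rho_0\log n)$. This settles the case $\rho_1+\dots+\rho_4\ge\rho_0/5$. In the remaining case, use the estimator of Section~\ref{sec:est} with $\eps^2=\rho_1+\dots+\rho_4$. Note that $t\eps\to0$.

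We first show that
\begin{equation}\label{eq:fine}
\eps^{-2}2^{j(d-2\beta)}\lesssim t^2n\eps^2,\qquad j_0\le j\le j_* .
\end{equation}
At $j=j_*$, the left side is of order $\eps^{-d/\beta}\le n\eps^2$. This proves \eqref{eq:fine} if $2\beta\le d$ or $j_0=j_*$. If $D\le2\beta$, then $2^{j_*D}\lesssim\eps^{-2}\le1/\rho_2=o(N/t^2)$, so $j_0=j_*$. It remains to consider $d<2\beta<D$ and $j_0<j_*$. Then $2^{j_0D}\asymp N/t^2$, and the left side of \eqref{eq:fine} is at most $C\eps^{-2}t^2N^{-(2\beta-d)/D}$. The last inequality in \eqref{eq:budget} completes the proof of \eqref{eq:fine}.

Let $H=\E\psi\psi^\top$. By (F3), \eqref{eq:basis}, and $L_{j_0}\lesssim N/t^2$, the bounds
\begin{equation}\label{eq:grams}
\widehat G\succeq(2A)^{-1}I,\qquad \|\widehat H-H\|\lesssim t\eps
\end{equation}
hold with probability at least $1-1/N$. The loss is at most $4B^2$, and $1/N\le\eps^2$. Failure of \eqref{eq:grams} or of Proposition~\ref{prop:sub} therefore contributes $O(\eps^2)$ to the risk.

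\smallskip
\noindent\emph{Mean and covariance of the calibration fit.}
Let $\mathcal Z$ be the unordered set of design points in $\cL_1\cup\cU_4$. Condition on $(\cU_1,\cU_2,\mathcal Z)$, and suppose that the conclusions of Proposition~\ref{prop:sub} and the bound on $\widehat G$ hold. Both are determined by the conditioning variables. Write $\E'$ for the conditional expectation and $\Pn_{\mathcal Z}$ for the pooled average.

Conditionally, the design points of $\cL_1$ are a simple random sample from $\mathcal Z$. Hence
\[
\bar\mu:=\E'\widehat\mu=\phi_{j_0}^\top\widehat G^{-1}\Pn_{\mathcal Z}(\phi_{j_0}\mu^*)
\]
is the projection of $\mu^*$ onto $\cV_{j_0}$ in $L^2(\Pn_{\mathcal Z})$. If $g\in\cV_{j_0}$ is the approximation from (F1), then
\[
\|\bar\mu-g\|^2\le2A\,\Pn_{\mathcal Z}(\bar\mu-g)^2\le2A\,\Pn_{\mathcal Z}(\mu^*-g)^2\lesssim2^{-2j_0\beta}.
\]
Thus $\|\bar\mu-\mu^*\|\lesssim2^{-j_0\beta}$. Set $g_{j_0}=\mathsf P_{j_0}\mu^*-\bar\mu$ and $g_j=\Delta_j\mu^*$ for $j>j_0$. Using (F1) again,
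\begin{equation}\label{eq:decay}
\|\Delta_j\bar\mu\|\lesssim2^{-j\beta}\ \ (j\le j_0),\qquad
\|g_j\|\lesssim2^{-j\beta}\ \ (j\ge j_0),\qquad
\|\mu^*-\mathsf P_{j_*}\mu^*\|\lesssim\eps .
\end{equation}
For a unit vector $v$, put $\ell=v^\top\widehat G^{-1}\phi_{j_0}$, so that $\Pn_{\mathcal Z}\ell^2=v^\top\widehat G^{-1}v\le2A$. A sample mean has no larger variance without replacement than with replacement. The conditional variance of $\Pn_{\cL_1}(\ell Y)$ is therefore at most $2A(\sigma^2+B^2)/\lfloor n/2\rfloor$. Hence the coefficient vector of $\widehat\mu$ has conditional covariance at most $(C/n)I$.

\smallskip
\noindent\emph{Error decomposition.}
Let $u=T\mu^*=\E\{\psi(X)f^*(X)\}$, $e=\sum_{j=j_0}^{j_*}\Pi_jTg_j$, and $\Gamma=\sum_{j\le j_0}\Pi_j\widehat T_3\Delta_j$. Then $u-\widehat u-e=S_1+S_2+S_3$, where
\begin{gather*}
S_1=\sum_{j\le j_0}(I-\Pi_j)T\Delta_j\bar\mu+\sum_{j=j_0}^{j_*}(I-\Pi_j)Tg_j+T(\mu^*-\mathsf P_{j_*}\mu^*),\\
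S_2=\sum_{j\le j_0}\Pi_j(T-\widehat T_3)\Delta_j\bar\mu,\qquad
S_3=\Gamma(\bar\mu-\widehat\mu).
\end{gather*}
There are $O(t)$ levels, so Proposition~\ref{prop:sub} and \eqref{eq:decay} give $\|S_1\|\lesssim t^2\eps$. For fixed $g$, \eqref{eq:basis} gives $\E\|(\widehat T_3-T)g\|^2\lesssim Q\|g\|^2/N\lesssim\eps^2\|g\|^2$. Minkowski's inequality and \eqref{eq:decay} then give $\E'\|S_2\|^2\lesssim\eps^2$.

The fold $\cU_3$ is independent of $\widehat\mu$ and of the conditioning variables, and the $\Delta_j$ project onto orthogonal subspaces. The covariance bound therefore implies
\[
\E'\|S_3\|^2\lesssim\frac1n\sum_{j\le j_0}\E'\|\Pi_j\widehat T_{3,j}\|_{\rm F}^2
\lesssim\frac1n\sum_{j\le j_0}\Bigl(2^{jd}+\frac{L_j\dim\cE_j}{N}\Bigr).
\]
The second step uses \eqref{eq:trace} and $\E'\{\|\Pi_j\psi(X)\|^2\|\phi_j(Z)\|^2\}\lesssim L_j\dim\cE_j$ for an observation in $\cU_3$. The terms $2^{jd}$ sum to $O(\eps^{-d/\beta})=O(n\eps^2)$. Also,
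\[
L_j\dim\cE_j/N\lesssim t^{-2}\eps^{-2}2^{j(d-2\beta)}\,2^{jD}/N .
\]
The right side is monotone in $j$. It is $O(1)$ at $j=0$, and $O(n\eps^2)$ at $j=j_0$ by \eqref{eq:fine}. Since $n\eps^2\ge1$, we obtain $\E'\|S_3\|^2\lesssim t\eps^2$. Altogether,
\begin{equation}\label{eq:coef}
\E'\|u-\widehat u-e\|^2\lesssim t^4\eps^2 .
\end{equation}

\noindent\emph{The final regression.}
The function $\psi^\top H^{-1}u$ is the $L^2(P_X)$ projection of $f^*$ onto the span of $\psi$. By (F1), it lies within $C\eps$ of $f^*$. Under \eqref{eq:grams}, $\|\widehat H^{-1}\|\le2A$ and $\|\widehat H^{-1}-H^{-1}\|\lesssim t\eps$. Moreover, $\|u\|\le AB$ and $\psi^\top\widehat H^{-1}(\widehat u+e)\in\widehat{\mathcal F}$. Hence
\[
\inf_{f\in\widehat{\mathcal F}}\|f-f^*\|_{L^2(P_X)}\lesssim t\eps+\|u-\widehat u-e\| .
\]
Proposition~\ref{prop:sub} and \eqref{eq:fine} give $\dim\widehat{\mathcal F}\lesssim tn\eps^2$. The space $\widehat{\mathcal F}$ is independent of $\cL_2$. Applying (F4) conditionally on it, and then \eqref{eq:coef}, bounds the risk by $C(t^2\eps^2+t^4\eps^2)$. \qed

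\section{Proofs for Section~\ref{sec:lower}}

\subsection{A Family of Distributions}

Fix smooth functions $\chi$ on $\mathbb R^d$ and $\varphi$ on $\mathbb R^k$ with compact support in the open unit cubes. Require $0\le\chi\le1$, $\chi=1$ on $[1/4,3/4]^d$, $|\varphi|\le1$, $\int\varphi=0$, and $\|\varphi\|>0$.

Let $1/h$ and $q$ be positive integers, and put $R=q^d$ and $b=h/(2q)$. Partition $[0,1]^d$ into \emph{blocks} of side $h$. In each block, partition the concentric cube of side $h/2$ into $R$ \emph{rows} of side $b$. There are $(2b)^{-d}$ rows in total. Partition $[0,1]^D$ into \emph{cells} of side $h$. Write $i\sim m$ if cell $m$ lies above the block containing row $i$. With $x_i$ and $(x_m,w_m)$ denoting lower corners, set
\[
\chi_i(x)=\chi\Bigl(\frac{x-x_i}{b}\Bigr),\qquad
\Phi_m(x,w)=\chi\Bigl(\frac{x-x_m}{h}\Bigr)\varphi\Bigl(\frac{w-w_m}{h}\Bigr).
\]
Given signs $\xi_{im},\theta_m$, an amplitude $0<a\le\sigma/3$, and $0<\delta\le\delta_0:=\frac12\wedge(1-A^{-1})$, define
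\[
p(x,w)=1+\delta\sum_{i\sim m}\xi_{im}\chi_i(x)\Phi_m(x,w),\qquad
\mu^*=a\sum_m\theta_m\Phi_m .
\]
Let $Y\in\{-\sigma,\sigma\}$ have $\Pr(Y=y\mid Z)=\{1+y\mu^*(Z)/\sigma^2\}/2$. Then $A^{-1}\le p\le A$, and the noise condition holds by Hoeffding's lemma. Because $\int\varphi=0$, $X$ is uniform, and
\[
f^*=a\delta\|\varphi\|^2\sum_is_i\chi_i,\qquad s_i=h^k\sum_{m:\,i\sim m}\theta_m\xi_{im}.
\]
By (F2), there is $c_1>0$ such that this law belongs to $\cP_A$ whenever
\begin{equation}\label{eq:member}
a\le c_1h^\beta,\qquad a\delta\max_i|s_i|\le c_1b^\alpha .
\end{equation}

Each prior below draws independent uniform signs $\tau_i$, one per row, and then draws $(\xi,\theta)$ given $\tau$. Let $\mathbb Q_\tau$ be the law of $(\cL,\cU)$ given $\tau$. For two laws, let $d_H^2$ be the integral of the squared difference of their root densities. We use the following form of Assouad's argument \citep[Chapter~2]{tsybakov}.

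\begin{lemma}\label{lem:assouad}
Suppose $d_H^2(\mathbb Q_\tau,\mathbb Q_{\tau'})\le1/4$ whenever $\tau$ and $\tau'$ differ in one coordinate. Let $\Omega$ be an event of prior probability at least $7/8$ on which \eqref{eq:member} holds and $\tau_is_i\ge\gamma>0$ for all $i$. Then every estimator satisfies $\E(\mathbf 1_\Omega\|\widehat f-f^*\|^2)\gtrsim(a\delta\gamma)^2$, where the expectation includes the prior. In particular, $\fM(n,N)\gtrsim(a\delta\gamma)^2$.
\end{lemma}

\begin{proof}
We may assume that $\widehat f$ is square integrable. Let $\widehat\tau_i$ be the sign of $\int\widehat f\chi_i$, with ties broken arbitrarily. Total variation is at most $d_H$, so $\Pr(\widehat\tau_i\ne\tau_i)\ge1/4$, and thus $\Pr(\Omega,\ \widehat\tau_i\ne\tau_i)\ge1/8$. On this event, $|\int(\widehat f-f^*)\chi_i|\ge|\int f^*\chi_i|$. By Cauchy--Schwarz, the squared error on row $i$ is then at least $(a\delta\gamma)^2\|\varphi\|^4\|\chi\|^2b^d$. Sum over the $(2b)^{-d}$ rows.
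\end{proof}

The \emph{address} of an observation is the pair consisting of $X$ and the cell containing $Z$. Since $\int\varphi=0$, the addresses have the same law for all signs: $X$ is uniform, and the cell is uniform among those above $X$. In each prior, the vectors $(\theta_m,(\xi_{im})_i)$ are independent across cells given $\tau$. Given $\tau$ and all addresses, the data in different cells are therefore independent. Let $\mathbb Q_{\tau,m}$ be the conditional law of the data in cell $m$. Subadditivity of $d_H^2$ over products gives
\begin{equation}\label{eq:cells}
d_H^2(\mathbb Q_\tau,\mathbb Q_{\tau'})\le\E\Bigl\{2\wedge\sum_md_H^2(\mathbb Q_{\tau,m},\mathbb Q_{\tau',m})\Bigr\},
\end{equation}
where the expectation is over the addresses.

\subsection{Proof of Theorem~\ref{thm:lower}}

Since $\rho\le\sum_{l=1}^4(\rho_0\wedge\rho_l)$, we treat the four terms separately. Throughout, $c_0>0$ is a sufficiently small constant, and $\tau,\tau'$ differ only at row $i$.

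\smallskip
\noindent\textbf{The term $\rho_0\wedge\rho_1$.}
Take $Z$ uniform, Gaussian noise of variance $\sigma^2$, and $\mu^*(x,w)=f^*(x)$, with $f^*$ in a small H\"older ball of order $\alpha\vee\beta$. The pseudo-labels and $\cU$ carry no information. The classical bound of \citet{stone} gives $\fM\gtrsim\rho_0\wedge\rho_1$. This proves the theorem if $\beta\le\alpha$ or if $n$ is bounded. Assume from now on that $\beta>\alpha$ and $n$ is large.

\smallskip
\noindent\textbf{The term $\rho_2$.}
As in \citet{su}, we fix the calibration function and vary the law of $Z$. Take $h=1$, so that there is one cell. Set $q=\lceil N^{1/(2\alpha+d)}\rceil$, $\theta_1=1$, $\xi_{i1}=\tau_i$, $a=c_0$, and $\delta=c_0b^\alpha$. Then $s_i=\tau_i$ and \eqref{eq:member} holds. Changing $\tau_i$ alters only the density above row $i$, and by at most $2\delta$. Hence $d_H^2\lesssim Nb^d\delta^2\le c_0^2$. Lemma~\ref{lem:assouad} gives $\fM\gtrsim b^{2\alpha}\asymp\rho_2$.

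\smallskip
\noindent\textbf{The term $\rho_0\wedge\rho_3$: collisions.}
Put $\eps^2=\rho_0\wedge\rho_3$, and choose
\[
1/h=\lceil\eps^{-1/\beta}\rceil,\qquad q=\lceil8h\eps^{-1/\alpha}\rceil,\qquad a=c_0\eps,\qquad\delta=\delta_0 .
\]
Then $\eps^{1/\beta}/2\le h\le\eps^{1/\beta}$. Because $\beta>\alpha$, also $\eps^{1/\alpha}/32\le b\le\eps^{1/\alpha}/16$. Draw the $\theta_m$ as independent uniform signs, independent of $\tau$, and set $\xi_{im}=\tau_i\theta_m$. Then $s_i=\tau_i$ and \eqref{eq:member} holds.

Say that a collision occurs if an observation with $X$ in row $i$ shares its cell with another observation. By a union bound over ordered pairs and $\eps^2\le\rho_3$,
\[
\Pr(\text{collision})\le N^2b^dh^D\le N^2\eps^{d/\alpha+D/\beta}/16\le1/16 .
\]
Suppose there is no collision. A cell with no observation in row $i$ has the same law under $\tau$ and $\tau'$. Every other cell $m$ contains exactly one observation, which lies in row $i$. If it is unlabeled, the density of its pseudo-label, relative to the uniform law on the cell, is
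\[
\E_{\theta_m}(1+\delta\tau_i\theta_m\chi_i\Phi_m)=1 .
\]
If it is labeled, the relative density of its pseudo-label and response is
\[
\E_{\theta_m}\{(1+\delta\tau_i\theta_m\chi_i\Phi_m)(1+ya\theta_m\Phi_m/\sigma^2)\}=1+\tau_i\,a\delta\chi_i\Phi_m^2\,y/\sigma^2 .
\]
So an unlabeled observation contributes nothing to the sum in \eqref{eq:cells}, and a labeled one contributes at most $Ca^2$. Row $i$ contains $nb^d$ labeled observations on average. Since $\eps^2\le\rho_0$,
\[
d_H^2(\mathbb Q_\tau,\mathbb Q_{\tau'})\le\tfrac18+Ca^2nb^d\le\tfrac18+Cc_0^2n\eps^{2+d/\alpha}\le\tfrac18+Cc_0^2\le\tfrac14 .
\]
Lemma~\ref{lem:assouad}, with $\gamma=1$ and $\Omega$ the sure event, gives $\fM\gtrsim\eps^2$.

\smallskip
\noindent\textbf{The term $\rho_0\wedge\rho_4$: hidden majority.}
We may assume $\rho_4>\rho_1$, since otherwise the first term covers this one. This assumption implies $2\beta>d$ and $N^{1/D}<n^{1/(2\beta+d)}$. Put $\eps^2=\rho_0\wedge\rho_4\ge\rho_1$ and $1/h=\lceil N^{1/D}\rceil$. Then $Nh^D\le1$ and
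\[
nh^d\eps^2\gtrsim n\cdot n^{-d/(2\beta+d)}\rho_1=1 .
\]
Let $q$ be the least odd positive integer with $q^d\ge nh^d\eps^2$. Then $R$ is odd and $R\asymp nh^d\eps^2$. Set $a=c_0\eps\sqrt R$ and $\delta=\delta_0$. The inequalities $\eps^2\le\rho_4$ and $\eps^2\le\rho_0$ give, respectively,
\begin{equation}\label{eq:majpar}
a^2\lesssim c_0^2\,n\rho_4^2h^d\asymp c_0^2h^{2\beta},\qquad
b^{-d}=2^dRh^{-d}\asymp n\eps^2\le\eps^{-d/\alpha}.
\end{equation}
Draw the $\xi_{im}$ as independent uniform signs, independent of $\tau$, and set
\[
\theta_m=\operatorname{sign}\Bigl(\sum_{l:\,l\sim m}\tau_l\xi_{lm}\Bigr).
\]

\noindent\emph{Membership and separation.}
Let $\Sigma_R$ denote a sum of $R$ independent uniform signs. Given $\tau$, the quantity $\tau_is_i$ is an average of $h^{-k}$ independent signs. By symmetry among the voters, each has mean $\gamma_R=\E|\Sigma_R|/R$. Since $\E\Sigma_R^2=R$ and $\E\Sigma_R^4\le3R^2$, H\"older's inequality gives $(3R)^{-1/2}\le\gamma_R\le R^{-1/2}$. By Hoeffding's inequality,
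\[
\Pr(|\tau_is_i-\gamma_R|>\gamma_R/2)\le2\exp\{-h^{-k}/(24R)\}.
\]
Here $h^{-k}/R\gtrsim N/(n\eps^2)\ge1/\rho_0$, and there are $O(n)$ rows. For large $n$, the event
\[
\Omega=\{\gamma_R/2\le\tau_ls_l\le3\gamma_R/2\text{ for all rows }l\}
\]
thus has probability at least $7/8$. On $\Omega$, $a|s_l|\le\frac32c_0\eps$. Together with \eqref{eq:majpar}, this verifies \eqref{eq:member} for small $c_0$.

\smallskip
\noindent\emph{Information in one cell.}
Fix the addresses. Suppose cell $m$ contains $N_m$ observations, of which $n_m$ are labeled, and let $\mathcal S_m$ be the set of rows they visit. Add the signs $(\xi_{lm})_{l\in\mathcal S_m}$ to the data, which can only increase $d_H$. The joint law of these signs and the pseudo-labels in the cell does not depend on $\tau$. Given the signs, the pseudo-labels are independent of $\theta_m$. Given both, the responses therefore have law $\pi M_++(1-\pi)M_-$, where $M_\pm$ is their product law when $\theta_m=\pm1$, and
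\[
\pi=\Pr\{\theta_m=1\mid\tau,(\xi_{lm})_{l\in\mathcal S_m}\}.
\]
Define $\pi'$ in the same way from $\tau'$. If $i\notin\mathcal S_m$, then $\pi=\pi'$. Otherwise, changing $\tau_i$ shifts the sum of the revealed votes by $2$. So $|\pi-\pi'|$ is at most the largest atom of the sum of the $R-|\mathcal S_m|$ hidden votes. The largest atom of $\Sigma_v$ is at most $(v+1)^{-1/2}$, and $v(R-v+1)\ge R$ for $1\le v\le R$. Hence
\[
(\pi-\pi')^2\le\frac{\mathbf 1\{i\in\mathcal S_m\}}{R-|\mathcal S_m|+1}\le\mathbf 1\{i\in\mathcal S_m\}\frac{N_m}{R}.
\]
For one response, the chi-squared divergence between the cases $\theta_m=\pm1$ is at most $6a^2/\sigma^2\le1$ in either direction. Both mixtures dominate $M_+\wedge M_-$. Their squared Hellinger distance is thus at most
\begin{align*}
(\pi-\pi')^2\sum_y\frac{\{M_+(y)-M_-(y)\}^2}{M_+(y)\wedge M_-(y)}
&\le2(\pi-\pi')^2\{(1+6a^2/\sigma^2)^{n_m}-1\}\\
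&\lesssim(\pi-\pi')^2a^2n_m2^{n_m}.
\end{align*}
Consequently,
\[
d_H^2(\mathbb Q_{\tau,m},\mathbb Q_{\tau',m})\lesssim\frac{a^2}{R}\,\mathbf 1\{i\in\mathcal S_m\}\,n_mN_m2^{N_m}.
\]

\noindent\emph{Summing over cells.}
Only the $h^{-k}$ cells with $i\sim m$ contribute. Given the cell of every observation, each $X$ is uniform on its block, so $i\in\mathcal S_m$ has conditional probability at most $N_m/R$. Also $N_m^22^{N_m}\le8^{N_m}$, and
\[
\E(n_m8^{N_m})=8nh^D(1+7h^D)^{N-1}\le8e^7nh^D .
\]
By \eqref{eq:cells},
\[
d_H^2(\mathbb Q_\tau,\mathbb Q_{\tau'})\lesssim\frac{a^2}{R^2}\,h^{-k}\,nh^D=c_0^2\,\frac{nh^d\eps^2}{R}\le c_0^2 .
\]
For small $c_0$, Lemma~\ref{lem:assouad} applies with $\gamma=\gamma_R/2$ and gives $\fM\gtrsim a^2/R\asymp\eps^2$. In all four constructions, $X$ is uniform. \qed

\subsection{Proofs of the Consequences}\label{sm:rest}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
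Substituting $N\asymp n^\kappa$ in \eqref{eq:rate} gives $\rho\asymp n^{-r(\kappa)}$, and Theorems~\ref{thm:upper} and~\ref{thm:lower} apply. The first entry of the minimum exceeds $2\alpha/(2\alpha+d)$. The other three exceed it precisely when $\kappa$ exceeds the respective entries of $\kappa_0$, and the last does so automatically if $2\alpha\le d$. Together with $\fM_{\rm Aug}\gtrsim\rho_0$, this proves (i). The same three entries are at least $2\beta/(2\beta+d)$ precisely when $\kappa$ is at least the respective entries of $\kappa_1$, and the last is so automatically if $2\beta\le d$. This proves (ii).
\end{proof}

For the remark on one pseudo-label, note that $\rho_3\le\rho_2$ if $D/\beta\le4+d/\alpha$. If $2\beta\le d$, then $\rho_4\le\rho_1$. If $2\beta>d$, then $\rho_4$ is a weighted geometric mean of $\rho_1$ and $N^{-2\beta/D}$, with weight $(2\beta+d)/(4\beta)$ on $\rho_1$. Moreover, $N^{-2\beta/D}\le\rho_2$ if $D/\beta\le2+d/\alpha$. When $k=1$, $\beta>\alpha$, and $\beta\ge1/4$, these conditions hold where needed, because $D/\beta<d/\alpha+1/\beta$.

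\begin{proof}[Proof of Proposition~\ref{prop:twostep}]
Use the collision prior with $N=n$. The hypothesis gives $\rho_3\ge\rho_0$, so $\eps^2=\rho_0$ and $n=\eps^{-2-d/\alpha}$. It also gives
\[
nh^D\le\eps^{D/\beta-2-d/\alpha}\le\eps^2,\qquad h^k\le\eps^{k/\beta}\le\eps^4 .
\]
The function $\bar f(x)=\int\widehat\mu(x,w)\,dw$ is an estimator based on $\cL$. Lemma~\ref{lem:assouad} therefore gives $\E\|\bar f-f^*\|^2\ge c\eps^2$ under the prior.

The difference $\cT\widehat\mu-\bar f$ vanishes outside the rows. For $x$ in row $i$, it equals
\[
\delta\tau_i\chi_i(x)\sum_{m:\,i\sim m}\theta_m\int\widehat\mu(x,w)\Phi_m(x,w)\,dw ,
\]
and each integral is at most $Uh^k$ in absolute value. Given $(\cL,\tau)$, the signs $\theta_m$ of the empty cells are independent and uniform, and independent of the other signs. The number of occupied cells above the block is at most a binomial variable $n'$ with parameters $n$ and $h^d$. Hence, for each $x$,
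\[
\E\{(\cT\widehat\mu-\bar f)(x)\}^2\le U^2h^k+U^2h^{2k}\E(n')^2
\le U^2\{h^k+h^knh^D+(nh^D)^2\}\le3U^2\eps^4 .
\]
It follows that $\E\|\cT\widehat\mu-f^*\|^2\ge c\eps^2/2-3U^2\eps^4\ge c\rho_0/4$ for large $n$. The prior is supported on $\cP_A$, which completes the proof.
\end{proof}

\end{document}
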